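# The Optimal Delay of Safety Aware Changepoint Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how quickly a bandit learner can detect a changepoint if its cumulative reward must never fall below a fraction $1-\alpha$ of the reward of a baseline arm. The pre-change means are known. For any finite set of possible changes we solve Lorden's minimax problem exactly, by a Bellman equation. Up to ties, every optimal policy is a vector CUSUM whose floor and stopping boundary depend on the safety budget. This extends Moustakides' optimality theorem to several alternatives and to a choice of arm, which appears to be new even without safety. We then give the optimal delay in closed form, up to an error logarithmic in the delay. The price of safety is additive. It is an explicit multiple of $\log(1/\alpha)$ for global changes, and it has order $1/\alpha$, with explicit constants, for local changes.

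## 1 Introduction

An online shop has a default product page and several alternatives, whose conversion rates it measured last season. It wants to know as soon as those measurements go stale. Showing an alternative page gives evidence but may lose a sale. Management accepts such experiments only if total sales always stay close to what the default page would have earned. How much later will the shop learn of a change because of this rule?

We model the shop by a bandit with arms $0,1,\dots,K$, where arm $0$ is the baseline. The rewards $X_i(t)$ are independent Bernoulli variables. Up to an unknown round $\nu\ge0$ their means are known numbers $\mu_i\in(0,1)$. Afterwards the means form an unknown vector $\theta\in\Theta\subset(0,1)^{K+1}$. The learner pulls an arm $I_t$ in each round, sees only that arm's reward, and raises an alarm at a time $\tau$ of its choice. It may randomize. A policy is *safe* if, almost surely and whatever change occurs,

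$$z_0+\sum_{s=1}^tX_{I_s}(s)\ \ge\ (1-\alpha)\sum_{s=1}^tX_0(s)\qquad\text{for all }t\le\tau. \tag{1}$$

Here $\alpha\in(0,1)$ is the risk parameter and $z_0\ge0$ is an optional reserve. For $z_0=0$ this is the constraint of Wu et al. (2016), which Mukherjee (2022) brought to piecewise i.i.d. bandits. Let $d^*$ be the smallest worst-case delay of a safe policy whose mean time to a false alarm is at least $\gamma$.

The analysis of Mukherjee (2022) rests on delay bounds in which a confidence logarithm is multiplied by $1/(\alpha\mu_0)$. Its lower bound adds an unconstrained delay bound to a stationary regret bound. The true effect of safety on detection was therefore left open.

There are three difficulties. **1)** The delay is a worst case over changepoints, histories and alternatives, so there is no prior on which to run the usual dynamic program. **2)** The learner chooses what to observe. **3)** Past rewards determine which choices are allowed. Our contributions are the following.

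1) For finite $\Theta$ we characterize the optimal value and all optimal policies, with no asymptotics (Theorem 1).

2) For global changes we show that the first $\log(1/\alpha)$ nats of evidence must come from the baseline. The rest can come from the most informative arm (Theorem 2).

3) For local changes we show that $d^*$ solves an explicit budget equation up to a logarithmic error (Theorem 3). In neither setting does $1/\alpha$ multiply $\log\gamma$.

These results concern the detection of one change from known means. Mukherjee (2022) also learns the means and bounds regret, which we do not.

## 2 Related Works

**Quickest detection.** Lorden (1971) proved that the CUSUM rule of Page (1954) is asymptotically minimax. Moustakides (1986) proved exact optimality for one stream and one alternative, and Ritov (1990) reproved it through a game against nature. Unnikrishnan et al. (2011) extended it to families with a least favourable member. With a choice of arm, the optimality results we know are asymptotic (Gopalan et al., 2021; Xu et al., 2021; Veeravalli et al., 2024).

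Our proof of Theorem 1 treats the CUSUM statistic as an accumulated Lagrange multiplier. That device comes from recursive contracts (Thomas and Worrall, 1988; Marcet and Marimon, 2019). Fauß et al. (2020) use a related duality for sequential tests.

**Costly observations.** The closest work is on data-efficient detection. Banerjee and Veeravalli (2013) show that a fixed limit on the average sampling rate leaves the first-order delay unchanged. Lubenia and Banerjee (2025) allow experiments of different costs. Geng and Lai (2013) impose a hard energy constraint on one stream and analyze a CUSUM that spends energy as it arrives. Our algorithms borrow the pauses and the cheap-to-costly switching of this literature, the repeated tests of Xu et al. (2021), and the experiment selection of Chernoff (1959). What we add in Theorems 2 and 3 is the sharp dependence on a constraint that holds on every path.

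**Safe bandits.** Conservative bandits (Wu et al., 2016), their sample-path version (Du et al., 2021) and recent variants with drift (Das et al., 2026) are studied through regret. So are recent restart methods without safety (Gerogiannis et al., 2026).

**Notations:** Let $Y_t=X_{I_t}(t)$, and let $\mathcal H_t$ be the history of arms and observed rewards. We write $\mathbb P,\mathbb E$ when there is no change and $\mathbb P_{\nu,\theta},\mathbb E_{\nu,\theta}$ otherwise. For a history $\eta$ of length $\nu$, put

$$D_\theta(\eta)=\mathbb E_{\nu,\theta}[\tau-\nu\mid\mathcal H_\nu=\eta,\ \tau>\nu].$$

The *delay* of a policy is the supremum of $D_\theta(\eta)$ over $\theta\in\Theta$ and all $\eta$ for which the conditioning event has positive probability. This is Lorden's criterion. Then $d^*$ is the infimum of the delay over safe policies with $\mathbb E\tau\ge\gamma$.

Let $f_i$ be the Bernoulli$(\mu_i)$ mass function. Let $\ell^\theta_i$ be the likelihood ratio of Bernoulli$(\theta_i)$ to Bernoulli$(\mu_i)$, and $\ell_i=(\ell_i^\theta)_{\theta\in\Theta}$. Put $\mathrm{KL}^\theta_i=\mathrm{kl}(\theta_i,\mu_i)$ and $\mathrm{KL}^\theta_*=\max_i\mathrm{KL}^\theta_i$. For vectors, $|w|$ is the sum of the coordinates, and $\circ$ and $\ge$ act coordinatewise. The constant $C$ may change from line to line, but it never depends on $\alpha$, $\gamma$ or $z_0$.

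## 3 Optimal Safe Changepoint Detection

### 3.1 The Safety Budget

Define $Z_0=z_0$ and

$$Z_t=Z_{t-1}+\begin{cases}\alpha Y_t,&I_t=0,\\ Y_t-(1-\alpha),&I_t\ne0.\end{cases}$$

This is the slack in (1) if every unobserved baseline reward equals $1$. Given any history, that event has positive probability, jointly with a zero reward on the next pull. Hence **a policy is safe if and only if it pulls an arm $i\ge1$ only when $Z_{t-1}\ge1-\alpha$.** Such a policy satisfies (1) for every reward sequence in $[0,1]$.

Before the change, a baseline pull earns $\alpha\mu_0$ on average. A pull of arm $i\ge1$ costs $c_i:=1-\alpha-\mu_i$ on average.

### 3.2 The Optimal Policy

Let $\Theta$ be finite and fix $d>1$. Call a policy *admissible* if it is safe and has delay at most $d$. Given weights $\rho_t\in[0,1]$, we maximize the score

$$G=\sum_{t\ge0}\rho_t\,\mathbb P(\tau>t).$$

The choice $\rho\equiv1$ gives $G=\mathbb E\tau$. The choice $\rho_t=\mathbb 1\{t=T\}$ gives the probability of no false alarm within a horizon $T$.

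A state is a pair $s=(t,z)$ of a time and a budget. Let $\mathcal A(s)$ be the set of allowed arms, and let $s_{ix}$ be the next state if arm $i$ returns $x$. For a bounded function $V(s,w)$ with $w\in[0,\infty)^\Theta$, define

$$\begin{aligned}
Q_i(s,y)&=\rho_t-|y|+\sum_xf_i(x)\,V\big(s_{ix},\,y\circ\ell_i(x)\big),\\
J(s,w)&=\inf_{y\ge w}\Big\{d\,(|y|-|w|)+\max_{i\in\mathcal A(s)}Q_i(s,y)\Big\},\\
(\mathcal TV)(s,w)&=\max\{0,J(s,w)\}.
\end{aligned}\tag{2}$$

One can read $w$ as the weight of changes that have already happened. Nature may add weight at price $d$ per unit, and the learner pays the current weight in each round that it continues.

**Theorem 1 (Exact optimality).**

*(a) The operator $\mathcal T$ has a unique bounded fixed point $V$, and $\mathcal T^n0\to V$ uniformly at a geometric rate. The largest score of an admissible policy is attained and equals $V((0,z_0),0)$.*

*(b) For this $V$ the infimum in (2) is attained. Fix a minimizer $R(s,w)$, put $s_t=(t,Z_t)$, and define*

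$$S_0=0,\qquad W_t=R(s_t,S_t),\qquad S_{t+1}=W_t\circ\ell_{I_{t+1}}(Y_{t+1}).$$

*An admissible policy is optimal if and only if, almost surely:*

1. *it stops at $t$ only if $J(s_t,S_t)\le0$, and continues only if $J(s_t,S_t)\ge0$;*
2. *when it continues, $I_{t+1}$ maximizes $Q_i(s_t,W_t)$ over $\mathcal A(s_t)$;*
3. *when it continues and $W^\theta_t>S^\theta_t$, it has $D_\theta(\mathcal H_t)=d$.*

For $\rho\equiv1$ nothing in (2) depends on $t$, and $d^*$ is the infimum of the $d>1$ with $V((0,z_0),0)\ge\gamma$. Conditions 1 and 2 fix every decision except at ties. Ties may require randomization, as they do for the classical CUSUM with discrete data.

**Corollary 1 (CUSUM with a budget).** *Let $|\Theta|=1$ and $\rho\equiv1$. There are a function $\underline w$ and a nondecreasing function $\overline w$ with the following property. If $S_0=0$ and*

$$S_{t+1}=\max\{S_t,\underline w(Z_t)\}\,\ell_{I_{t+1}}(Y_{t+1}),$$

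*then every optimal policy stops when $S_t>\overline w(Z_t)$ and continues when $S_t<\overline w(Z_t)$.*

The proofs, in Appendix A.2, use only that the rewards take finitely many values with positive probabilities and that $\mathcal A(s)$ contains arm $0$. They therefore also cover bandit detection without any constraint. With one arm and one alternative, $\underline w$ and $\overline w$ are constants, and we recover the optimality of Page's rule for finite alphabets.

## 4 Global Changepoint Detection

At a global changepoint all arms change. We need this only of the baseline.

**Assumption 1 (Global changes).** $\Theta$ is finite, and $\theta_0\ne\mu_0$ for every $\theta\in\Theta$.

Put $L=\log\min\{\gamma,1/\alpha\}$ and

$$\bar d_G=\max_{\theta\in\Theta}\left\{\frac{L}{\mathrm{KL}^\theta_0}+\frac{\log\gamma-L}{\mathrm{KL}^\theta_*}\right\}.$$

### 4.1 Watch and Confirm Algorithm

Choose $\kappa>0$ so small that two conditions hold for every arm $i$. First, distinct numbers among $\mu_i$ and the $\theta_i$ differ by more than $2\kappa$. Second, if $\theta_i\ne\mu_i$, any sample with average within $\kappa$ of $\theta_i$ has a positive sum of $\log\ell_i^\theta$. Set

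$$h_0=L+2\log\bar d_G,\qquad h_1=\log\gamma-L,\qquad b=\lceil2\kappa^{-2}\log\bar d_G\rceil.$$

**Algorithm 1 (Watch and Confirm).**

1. *Watch.* Pull the baseline until, for some $\theta$, the sum of $\log\ell^\theta_0$ over some final stretch of this watch period reaches $h_0$. If $h_1=0$, raise the alarm.
2. *Identify.* Pull each arm $b$ times. Let $\hat\theta\in\Theta$ be nearest to the averages in sup norm, and let $j$ maximize $\mathrm{KL}^{\hat\theta}_j$.
3. *Confirm.* Pull arm $j$ in blocks of $b$ rounds. If a block's average is more than $\kappa$ from $\hat\theta_j$, reject it and return to step 1. Otherwise, raise the alarm if the sum of $\log\ell_j^{\hat\theta}$ over this confirmation has reached $h_1$.

In both of our algorithms, a requested pull that the budget forbids is *blocked*, and the alarm is raised instead. This makes them safe.

### 4.2 Delay Analysis

**Theorem 2 (Global delay).** *Under Assumption 1 there are constants $C,\gamma_0$ such that, for all $\alpha\in(0,1)$, $\gamma\ge\gamma_0$ and $0\le z_0\le\alpha^2\gamma$,*

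$$|d^*-\bar d_G|\le C\log\bar d_G.$$

*Algorithm 1 attains the upper bound and satisfies $\mathbb P(\tau\le2\gamma)\le C(\log\bar d_G)/\bar d_G$.*

The error is $O(\log\log\gamma)$. For one alternative and $\gamma\ge1/\alpha$, the price of safety is $(1/\mathrm{KL}_0-1/\mathrm{KL}_*)\log(1/\alpha)$ up to this error. Intuitively, the budget pays for about one investigation every $1/\alpha$ rounds, so the baseline alone must make false leads that rare. The proof is in Appendices A.3 and A.6.

## 5 Local Changepoint Detection

A local change may leave the baseline untouched. For each $i\ge1$ fix $\lambda_i\in(0,1)\setminus\{\mu_i\}$, which marks the smallest change of interest. Say that arm $i$ has *moved* if $\theta_i$ is at or beyond $\lambda_i$, that is, if $(\theta_i-\lambda_i)(\lambda_i-\mu_i)\ge0$.

**Assumption 2 (Local changes).** $\Theta$ consists of all $\theta$ in which each arm $i\ge1$ is unchanged or has moved, and at least one has moved. The mean $\theta_0$ is arbitrary.

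Write $\mathrm{KL}_i=\mathrm{kl}(\lambda_i,\mu_i)$. Let $\sigma_i$ be the first $n\ge1$ at which the log-likelihood ratio of $\lambda_i$ to $\mu_i$, over $n$ samples, is at most $0$. Let $q_i>0$ be the probability that $\sigma_i=\infty$ under Bernoulli$(\lambda_i)$ sampling. The hardness of finding a change in arm $i$ is

$$H_i:=\frac{\mathbb E\sigma_i}{q_i}=\exp\Big(\sum_{n\ge1}\frac{1-\mathrm{TV}\big(\mathrm{Bin}(n,\mu_i),\mathrm{Bin}(n,\lambda_i)\big)}{n}\Big).\tag{3}$$

Let $\bar d_L>\max_i(\log\gamma)/\mathrm{KL}_i$ be the unique solution of

$$F(d):=\sum_{i=1}^K\frac{c_iH_i}{d-(\log\gamma)/\mathrm{KL}_i}=\alpha\mu_0.\tag{4}$$

We take $\alpha$ small enough that every $c_i$ is positive. The $i$-th term is the spending per round needed to find a change in arm $i$ early enough to confirm it by the deadline $d$. The right side is the income per round.

### 5.1 Save and Test Algorithm

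With constants $C_1,\dots,C_4$ fixed in Appendix A.4, set

$$p_i=\frac{1+C_1\alpha}{q_i\big(\bar d_L+C_2-(\log\gamma)/\mathrm{KL}_i\big)},\qquad h=\log\gamma+C_3\log\frac1\alpha,\qquad b=\lceil C_4\log\bar d_L\rceil.$$

**Algorithm 2 (Save and Test).** Repeat the following *step*. Pull the baseline once. Then start at most one test, choosing arm $i$ with probability $p_i$. A test pulls arm $i$ repeatedly and sums the log-likelihood ratios of $\lambda_i$ to $\mu_i$.

- If the sum reaches $h$, raise the alarm.
- If the sum is at most $0$, end the test.
- After each block of $b$ pulls, abort the test if that block's own sum is at most $0$.

### 5.2 Delay Analysis

**Theorem 3 (Local delay).** *Under Assumption 2 there are constants $C,\alpha_0$ such that, for all $\alpha\le\alpha_0$, $\gamma\ge\alpha^{-4}$ and $0\le z_0\le\alpha^2\gamma$,*

$$|d^*-\bar d_L|\le C\log\bar d_L.$$

*Algorithm 2 attains the upper bound. If $z_0\ge\alpha^{-2}$, it also satisfies $\mathbb P(\tau\le\gamma)\le\alpha$. The lower bound holds already for the $K$ alternatives in which a single arm $i$ changes to $\lambda_i$.*

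When all $\mathrm{KL}_i$ equal a common value $\mathrm{KL}$, this reads

$$d^*=\frac{\log\gamma}{\mathrm{KL}}+\frac1{\alpha\mu_0}\sum_{i=1}^Kc_iH_i+O\Big(\log\frac1\alpha+\log\log\gamma\Big).$$

The proof is in Appendices A.4 and A.6. With no reserve, Algorithm 2 meets $\mathbb E\tau\ge\gamma$ but may be blocked early with high probability. The statement for $z_0\ge\alpha^{-2}$ shows that the same formula holds when early alarms are rare.

The proof uses two properties of the budget. A baseline pull adds an amount in $[0,\alpha]$ with mean $\alpha\mu_0$. Any other pull adds an amount in $[-1,1]$ with mean $-c_i\le-1/C$. Hence Theorem 3 also holds, with $c_i=(1-\alpha)\mu_0-\mu_i$, for the version of (1) on mean rewards, provided the baseline does not change and $\mu_i<\min\{\mu_0,\lambda_i\}$ for all $i\ge1$.

## 6 Conclusion and Future Works

We characterized the exactly optimal safe changepoint detectors and computed their delay up to a logarithmic error. Equation (2) has dimension $|\Theta|+1$, so solving it efficiently for large $\Theta$ remains open. Other open questions are the analogue of (4) when the pre-change means must be learned, and its consequences for regret over many changepoints.

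## A Appendix

### A.1 Probability Tools

We use Hoeffding's inequality and the following standard facts.

- **Ville.** A nonnegative supermartingale started at $1$ ever reaches $e^h$ with probability at most $e^{-h}$.
- **Wald.** Let $\xi_k$ be i.i.d. and integrable, with $\{M\ge k\}$ independent of $\xi_k$. Then $\mathbb E\sum_{k\le M}\xi_k=\mathbb EM\,\mathbb E\xi_1$, provided $\xi_k\ge0$ or $\mathbb EM<\infty$.
- **Maximal inequality.** For i.i.d. $\xi_k\ge0$, we have $\mathbb P(\sup_kk^{-1}\sum_{j\le k}\xi_j>x)\le\mathbb E\xi_1/x$.
- **Sparre Andersen** (Feller, 1971, XII.7). If $\sigma$ is the first $n\ge1$ at which a random walk $L_n$ is at most $0$, then for $0\le x<1$,
$$\sum_{n\ge0}\Pr(\sigma>n)x^n=\exp\sum_{n\ge1}\frac{x^n}n\Pr(L_n>0).$$

Letting $x\uparrow1$ gives $\mathbb E\sigma_i=\exp\sum_n\Pr_{\mu_i}(L_n>0)/n$. Multiplying first by $1-x$ gives $q_i=\exp(-\sum_n\Pr_{\lambda_i}(L_n\le0)/n)$. The two probabilities add up to $1-\mathrm{TV}$, which proves the identity in (3).

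The next identity is essentially due to Moustakides (1986).

**Lemma 1.** *Fix $\theta$ and a policy. Let $v_t\ge0$ be a function of $\mathcal H_t$. Put $S_0=0$, $W_t=S_t+v_t$ and $S_{t+1}=W_t\,\ell^\theta_{I_{t+1}}(Y_{t+1})$. Then*

$$\mathbb E\sum_{t<\tau}W_t=\mathbb E\sum_{t<\tau}v_tD_\theta(\mathcal H_t).$$

*Proof.* We have $W_t=\sum_{\nu\le t}v_\nu\prod_{k=\nu+1}^t\ell^\theta_{I_k}(Y_k)$. The product is the density of $\mathbb P_{\nu,\theta}$ with respect to $\mathbb P$ on the first $t$ rounds. Hence $\mathbb E[W_t\mathbb 1\{\tau>t\}]=\sum_{\nu\le t}\mathbb E_{\nu,\theta}[v_\nu\mathbb 1\{\tau>t\}]$. Sum over $t$, and use that the two measures agree on the first $\nu$ rounds. ∎

### A.2 Proof of Theorem 1 and Corollary 1

**Step 1 (Linear form).** We describe a policy started in state $s=(t,z)$ by its realization plan (von Stengel, 1996). Let $r(\eta)$ be the product of the policy's own conditional probabilities of making the decisions in $\eta$ and then continuing. Let $r(\eta,i)$ include the probability of next choosing arm $i$. Safe policies correspond to the nonnegative arrays that vanish on forbidden pulls and satisfy

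$$r(\emptyset)\le1,\qquad\sum_ir(\eta,i)=r(\eta),\qquad r(\eta ix)\le r(\eta,i).$$

Let $f(\eta)$ and $f^\theta(\eta)$ be the products of the reward probabilities along $\eta$ under $\mu$ and $\theta$. Admissibility means

$$\sum_\zeta f^\theta(\zeta)\,r(\eta\zeta)\le d\,r(\eta)\qquad\text{for all }\eta,\theta,\tag{5}$$

where $\zeta$ ranges over all continuations, including the empty one. The set $\Pi(s)$ of admissible plans is convex. By Fatou's lemma it is compact in the product topology. The score $G=\sum_\eta\rho_{t+\mathrm{length}(\eta)}f(\eta)r(\eta)$ is linear in $r$. So is $u_\theta=\sum_\eta f^\theta(\eta)r(\eta)$, the expected duration under an immediate change.

**Step 2 (Uniform tails).** Let $\Lambda$ bound all likelihood ratios, and let $k=\lceil2d\rceil$. From any history, an admissible policy stops within $k$ rounds with probability at least $1/2$ under $\theta$, by Markov's inequality. It therefore does so with probability at least $\Lambda^{-k}/2$ under no change. Thus $\tau$ has geometric tails under all these laws, uniformly over states and admissible plans.

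It follows that $G$ and $u$ are continuous on $\Pi(s)$, and that $G\le\Gamma$ for a constant $\Gamma$. Define

$$V(s,w)=\max_{\Pi(s)}\{G-\langle w,u\rangle\}\in[0,\Gamma].$$

**Step 3 (Bellman equation).** Let $\Pi^+(s)$ be the convex set of safe plans with $r(\emptyset)=1$ that satisfy (5) at all nonempty histories. Such a plan consists of a distribution $\pi$ on $\mathcal A(s)$ and a free choice of a plan in $\Pi(s_{ix})$ for each $(i,x)$. If these subplans have values $G^{ix}$ and $u^{ix}$, then

$$G-\langle y,u\rangle=\rho_t-|y|+\sum_{i,x}\pi(i)f_i(x)\big(G^{ix}-\langle y\circ\ell_i(x),u^{ix}\rangle\big).$$

Hence $\max_{\Pi^+(s)}\{G-\langle y,u\rangle\}=\max_{i\in\mathcal A(s)}Q_i(s,y)$.

The remaining constraints in (5) are the finitely many inequalities $u_\theta\le d$. Pulling the baseline once and stopping satisfies them strictly. By Lagrange duality under Slater's condition,

$$\max_{\Pi^+(s),\ u\le d}\{G-\langle w,u\rangle\}=\min_{v\ge0}\Big\{d|v|+\max_{i\in\mathcal A(s)}Q_i(s,w+v)\Big\}=J(s,w),\tag{6}$$

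and the minimum is attained. The plans in $\Pi(s)$ are exactly the mixtures of immediate stopping with a plan on the left of (6). Therefore $V=\max\{0,J\}=\mathcal TV$.

**Step 4 (Uniqueness).** Let $M\ge0$ be a constant. By induction, the argument of Step 3 shows that $\mathcal T^nM$ is the maximum of $G+M\,\mathbb P(\tau=n)-\langle w,u\rangle$ over admissible plans with $\tau\le n$. Truncating a plan at $n$ keeps it admissible and does not increase $u$. Thus

$$V-\sup\mathbb E(\tau-n)_+\le\mathcal T^n0\le\mathcal T^nM\le V+M\sup\mathbb P(\tau\ge n),$$

with suprema over admissible plans. Both errors vanish geometrically by Step 2. Any bounded fixed point lies between $0$ and some $M$, and $\mathcal T$ is monotone, so it equals $V$. This proves (a).

**Step 5 (Optimality conditions).** Put $v_t=W_t-S_t$. Since $0\le V\le\Gamma$, comparing the minimizer in (6) with $v=0$ gives $(d-1)|v_t|\le\Gamma$. Lemma 1 then gives $\mathbb E\sum_{t<\tau}|W_t|<\infty$ for every admissible policy.

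Write $V_t=V(s_t,S_t)$, $J_t=J(s_t,S_t)$ and $\Delta_t=\max_{i\in\mathcal A(s_t)}Q_i(s_t,W_t)-Q_{I_{t+1}}(s_t,W_t)$. On $\{\tau>t\}$, (2) gives

$$V_t-\mathbb E[V_{t+1}\mid\mathcal H_t,I_{t+1}]=(V_t-J_t)+\Delta_t+d|v_t|+\rho_t-|W_t|.$$

Sum over $t<\tau$, take expectations, and apply Lemma 1 to each coordinate. This yields

$$V_0-G=\mathbb E\Big[V_\tau+\sum_{t<\tau}\Big((V_t-J_t)+\Delta_t+\sum_\theta v^\theta_t\big(d-D_\theta(\mathcal H_t)\big)\Big)\Big].$$

Every term on the right is nonnegative. All of them vanish almost surely exactly when conditions 1–3 hold. This proves (b).

**Step 6 (Corollary 1).** The function $V$ is convex in $w$. Hence $y\mapsto dy+\max_{i\in\mathcal A(s)}Q_i(s,y)$ is convex, and it is at least $(d-1)y$. Let $\underline w(z)$ minimize it on $[0,\infty)$. We may then take $R(s,w)=\max\{w,\underline w(z)\}$.

By (6), $J(s,0)\ge1$ and $J(s,\cdot)$ has slopes in $[-d,-1]$. So $J(s,\cdot)$ has a unique zero $\overline w(z)$. A larger budget allows more plans, so $J$ and $\overline w$ are nondecreasing in $z$. Condition 1 gives the claim. ∎

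### A.3 Proof of the Delay Bound for Watch and Confirm

Write $\bar d=\bar d_G$, which has order $\log\gamma$. Blocking only makes the alarm earlier, so we ignore it when bounding the delay. By Hoeffding's inequality, a block average misses its mean by more than $\kappa$ with probability at most $2\bar d^{-4}$.

**Step 1 (Confirmation).** Consider a confirmation at a block boundary. Its running sum is nonnegative by the choice of $\kappa$. There are two cases.

- If the current mean of arm $j$ is not $\hat\theta_j$, each block is rejected with probability at least $1/2$. The confirmation lasts at most $2b$ further rounds in expectation. This case includes no change.
- If the current mean is $\hat\theta_j$, Wald's identity bounds the expected remaining length by $h_1/\mathrm{KL}^{\hat\theta}_*+Cb\le\bar d+Cb$. By Wald's identity again, a rejection occurs with probability at most $C\bar d^{-3}$.

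**Step 2 (Delay).** Suppose the change $\theta$ has occurred. From any point of a watch period, that period ends within $h_0/\mathrm{KL}^\theta_0+C$ expected rounds. The following identification is wrong with probability at most $C\bar d^{-4}$. So one pass through the algorithm has expected length at most

$$h_0/\mathrm{KL}^\theta_0+h_1/\mathrm{KL}^\theta_*+Cb\le\bar d+Cb.$$

It ends in an alarm with probability at least $1-C\bar d^{-3}$. The delay from a watch period is therefore at most $\bar d+Cb$.

From any other internal state, within $Cb$ rounds the algorithm has stopped, is watching, or is at a block boundary of a confirmation. Both cases of Step 1 then give a delay of at most $\bar d+Cb$.

**Step 3 (False alarms).** Assume there is no change. Distinct watch periods end through stretches with distinct starting points. By Ville's inequality, the expected number that end by round $2\gamma$ is at most $2\gamma|\Theta|e^{-h_0}$. Each leads to an alarm, other than by blocking, with conditional probability at most $e^{-h_1}$. The total probability is at most $2|\Theta|\bar d^{-2}$.

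**Step 4 (Blocking).** If $h_1=0$, only the baseline is pulled. Otherwise $e^{-h_0}=\alpha\bar d^{-2}$. Run the algorithm under no change, without blocking, and restart it after each alarm. Let $U_k$ be the income of the $k$-th watch period, and $N_k$ the number of pulls in the identification and confirmation that follow. Each sequence is i.i.d., and $\mathbb EN_k\le Cb$.

Put $k_0=\lceil4\bar d/(\alpha\mu_0)\rceil$. A watch period is shorter than $k_0$ with probability at most $|\Theta|k_0e^{-h_0}\le C/\bar d$. By Chebyshev's inequality, $k_0$ baseline pulls earn less than $2\bar d$ with probability at most $C/\bar d$. Thus $\mathbb P(U_k<2\bar d)\le C/\bar d$.

Apply the maximal inequality to $N_k$ at level $\bar d$, and to $\mathbb 1\{U_k<2\bar d\}$ at level $1/2$. With probability at least $1-Cb/\bar d$,

$$\sum_{j\le k}N_j\le k\bar d\le\sum_{j\le k}U_j\qquad\text{for all }k.$$

A pull costs at most $1$, so on this event nothing is blocked. Together with Step 3 this gives $\mathbb P(\tau\le2\gamma)\le Cb/\bar d$. For large $\gamma$ this is at most $1/2$, so $\mathbb E\tau\ge\gamma$. ∎

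### A.4 Proof of the Delay Bound for Save and Test

Write $\bar d=\bar d_L$. By (4), $\bar d$ has order $1/\alpha+\log\gamma$, and $\bar d-(\log\gamma)/\mathrm{KL}_i\ge c_iH_i/(\alpha\mu_0)$. Hence $p_i\le C\alpha$ once $C_1\alpha\le1$. We fix $C_4,C_1,C_2,C_3$ in that order and $\alpha_0$ last. On the domain $d>\max_i(\log\gamma)/\mathrm{KL}_i$, the Cauchy–Schwarz inequality gives

$$(1/F)'(d)\ge\Big(\sum_ic_iH_i\Big)^{-1}.\tag{7}$$

**Step 1 (One test).** Consider a test of a moved arm $i$, from its start or from a later block boundary. The sum is nonnegative and has drift at least $\mathrm{KL}_i$. Let $g$ and $a$ be the probabilities that the test ends in an alarm and in an abort. Let $N$ be its expected remaining length. Wald's identity gives

$$\mathrm{KL}_i\,N\le(h+C)(g+a).$$

Choose $C_4$ so that a block has nonpositive sum with probability at most $\bar d^{-4}$. Then $a\le N\bar d^{-4}\le\bar d^{-2}$ for small $\alpha$, and so

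$$N\le gh/\mathrm{KL}_i+C.\tag{8}$$

By monotone coupling, the sum in a fresh test would stay positive forever with probability at least $q_i$. So a fresh test has alarm probability $g_i\ge q_i-a\ge(1-\alpha)q_i$.

A fresh test of an unchanged arm has expected length at most $\mathbb E\sigma_i$. A test of an unchanged arm that is already running ends within $3b$ expected rounds, because each new block ends it with probability at least $1/2$.

**Step 2 (Delay).** We again ignore blocking. After the change the steps are i.i.d. Let $\mathcal M$ be the set of moved arms. By Wald's identity and (8), the delay $D_0$ from the start of a step satisfies

$$D_0\le\frac{1+C\alpha+\sum_{i\in\mathcal M}p_ig_i\,h/\mathrm{KL}_i}{\sum_{i\in\mathcal M}p_ig_i}\le\max_{i\in\mathcal M}\Big\{\frac{1+C\alpha}{p_ig_i}+\frac h{\mathrm{KL}_i}\Big\}.$$

This $C$ does not depend on $C_1,C_2,C_3$. Choose $C_1$ so that $1+C\alpha\le(1-\alpha)(1+C_1\alpha)$ for small $\alpha$. Then $D_0\le\bar d+O(\log(1/\alpha))$.

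A running test of an unchanged arm adds at most $3b$ to this. If a test of a moved arm is running, the delay is at most $b$ plus the worst case of $gh/\mathrm{KL}_i+C+(1-g)D_0$ over $g\in[0,1]$. In every case the delay is at most $\bar d+O(\log\bar d)$.

**Step 3 (Drift of the budget).** Run the algorithm under no change, without blocking, and treat an alarm as the end of a test. Let $U_k$ be the budget increment in step $k$, and $N_k$ the length of its test, or $0$ if there is none. A test of arm $i$ lasts at most $\sigma_i$ pulls. By Wald's identity,

$$\mathbb EU_k\ge\alpha\mu_0-\sum_ip_ic_i\,\mathbb E\sigma_i=\alpha\mu_0-(1+C_1\alpha)F(\bar d+C_2).$$

By (7) we can choose $C_2$ so that $\mathbb EU_k\ge2\alpha^2$.

We also have $|U_k|\le\alpha+N_k$ and $\mathbb P(N_k>x)\le C\alpha e^{-x/C}$ for $x\ge0$. These bounds do not depend on $h$. For small $\beta>0$, Taylor's formula gives

$$\mathbb Ee^{-\beta(U_k-\alpha^2)}\le1-\beta\alpha^2+C\beta^2\alpha.$$

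This is at most $1$ for $\beta=\alpha/C$.

**Step 4 (Blocking).** Suppose the budget starts at $2y$ or more. By Ville's inequality, outside an event of probability $e^{-\alpha y/C}$ it exceeds $y+k\alpha^2$ after $k$ steps, for every $k$. In that case step $k+1$ can be blocked only if $N_{k+1}>y+k\alpha^2$. Summing over $k$ gives

$$\mathbb P(\text{ever blocked})\le e^{-\alpha y/C}+C\alpha^{-1}e^{-y/C}.\tag{9}$$

Take $y$ to be a large constant multiple of $\log(1/\alpha)$. Then (9) is at most $1-\alpha/C$.

Now start from any $z_0\ge0$. With probability at least $\alpha^C$, the first $\lceil4y/(\alpha\mu_0)\rceil$ steps contain no test and earn at least $2y$. So the algorithm is never blocked with probability at least $\alpha^{C_5}$, for a constant $C_5\ge1$ that does not depend on $h$.

**Step 5 (False alarms).** Put $C_3=2C_5+1$ and $\gamma'=\lceil2\gamma\alpha^{-C_5}\rceil$. By Ville's inequality, some test in the first $\gamma'$ steps reaches $h$ with probability at most $\gamma'e^{-h}\le\alpha^{C_5}/2$. Hence $\mathbb E\tau\ge\gamma'\alpha^{C_5}/2\ge\gamma$.

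If $z_0\ge\alpha^{-2}$, then (9) with $2y=\alpha^{-2}$ is at most $\alpha/2$. In that case $\mathbb P(\tau\le\gamma)\le\alpha/2+\gamma e^{-h}\le\alpha$. ∎

### A.5 Support Lemma

Fix $\theta$ and a safe policy with delay $d$ and bounded $\tau\ge1$. Apply Lemma 1 with $v_t=(1-S_t)_+$, so that $W_t=\max\{1,S_t\}$. Let $T_i$ be the expected number of pulls of arm $i$ under no change. Put

$$m=\mathbb E\sum_{t<\tau}v_t\ge1,\qquad n_i=\frac1m\,\mathbb E\sum_{t<\tau}W_t\,\mathbb 1\{I_{t+1}=i\}.$$

**Lemma 2.**

*(a) $\mathbb ES_\tau=m$, $\ \sum_in_i\le d$, $\ n_i\ge T_i/m$ and $m\ge\mathbb E\tau/d$.*

*(b) $\sum_{i\ge1}c_iT_i\le z_0+\alpha\mu_0T_0$.*

*(c) $\sum_in_i\mathrm{KL}^\theta_i\ge\log m-1$.*

*(d) For every $A\ge1$, $\ n_0\mathrm{KL}^\theta_0\ge\log\min\{A,m\}-1-CA\,m^{-1}\sum_{i\ge1}T_i$.*

*Proof.* The conditional mean of $S_{t+1}$ is $S_t+v_t$, so $\mathbb ES_\tau=m$. The rest of (a) follows from Lemma 1 and $W_t\ge1$. Part (b) is the inequality $\mathbb EZ_\tau\ge0$.

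Let $\Phi(x)=x\log x$ for $x\le A$, and $\Phi(x)=x\log A+x-A$ for $x>A$. Both $\Phi$ and $x\log x-\Phi(x)$ are convex. So for a pull of arm $i$,

$$\mathbb E\Phi(w\ell^\theta_i)-\Phi(w)\le\mathbb E[w\ell_i^\theta\log(w\ell_i^\theta)]-w\log w=w\,\mathrm{KL}^\theta_i.$$

The left side is $0$ when $w\min_x\ell^\theta_i(x)\ge A$, because $\Phi$ is affine there. It is therefore also at most $CA$ for every $w$.

Since $-x\log x\le1-x$, we have $\Phi(W_t)-\Phi(S_t)\le v_t$. Telescoping and Jensen's inequality give

$$m\log\min\{A,m\}\le\Phi(m)\le\mathbb E\Phi(S_\tau)\le m+m\,n_0\mathrm{KL}^\theta_0+CA\sum_{i\ge1}T_i.$$

This is (d). For (c), take $A=\infty$ and use the bound $w\,\mathrm{KL}_i^\theta$ for every arm. ∎

### A.6 Lower Bounds in the Global and Local Settings

Let $\bar d$ be $\bar d_G$ or $\bar d_L$. Take a safe policy with $\mathbb E\tau\ge\gamma$ and delay $d$. We may assume $d\le\bar d$. After conditioning on $\tau>0$ and truncating, we may also assume that $\tau\ge1$ is bounded and $\mathbb E\tau\ge\gamma/2$. Neither operation increases the delay.

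For every $\theta$, Lemma 2(a) gives $m\ge\mathbb E\tau/\bar d\ge\gamma/(2\bar d)$. For small $\alpha$, Lemma 2(b) and $z_0\le\alpha^2\gamma$ give

$$\sum_{i\ge1}T_i\le C\alpha\,\mathbb E\tau.\tag{10}$$

**Step 1 (Global changes).** Fix $\theta$ and put $A=1/(\alpha\bar d)$. We claim that

$$n_0\mathrm{KL}^\theta_0\ge L-\log\bar d-C.$$

If $A<1$, then $L<\log\bar d$ and the claim is trivial. If $A\ge1$, then $\alpha\le1/\bar d$ is small. Then (10) gives $Am^{-1}\sum_{i\ge1}T_i\le C$, and the claim follows from Lemma 2(d).

By Lemma 2(a) and (c), and since $\mathrm{KL}^\theta_0\le\mathrm{KL}^\theta_*$,

$$d\ge n_0+\frac{\log m-1-n_0\mathrm{KL}^\theta_0}{\mathrm{KL}^\theta_*}\ge\frac L{\mathrm{KL}^\theta_0}+\frac{\log\gamma-L}{\mathrm{KL}^\theta_*}-C\log\bar d.$$

Maximizing over $\theta$ completes the proof of Theorem 2.

**Step 2 (Local changes: the cost of searching).** Take the alternative in which only arm $i$ changes, to $\lambda_i$, and write $m_i$ for its $m$. Then $W_t$ moves only when arm $i$ is pulled.

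Under no change, read that arm's rewards from an i.i.d. sequence. Cut the sequence into cycles, each ending when its log-likelihood ratio $\Sigma$ is first at most $0$. The cycle lengths are i.i.d. copies of $\sigma_i$. Each cycle starts with $W=1$. Apart from $v_0=1$, the variable $v_t$ is nonzero only at the end of a cycle, where it equals $1-e^\Sigma$. A change of measure gives $\mathbb E[1-e^\Sigma]=q_i$.

Let $M$ be the number of cycles begun by time $\tau$. The event $\{M\ge k\}$ is independent of the $k$-th cycle. By Wald's identity,

$$m_i\le1+q_i\,\mathbb EM,\qquad\mathbb EM\;\mathbb E\sigma_i=T_i+\mathbb E[\text{unused length of the last cycle}].$$

The walk has negative drift and bounded steps. So the unused length has conditional mean at most $C(1+\log W_\tau)$. Since $W_\tau\le1+S_\tau$, Jensen's inequality gives $\mathbb E\log W_\tau\le\log(1+m_i)$. Therefore

$$H_i(m_i-1)\le T_i+C+C\log(1+m_i).$$

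As $\gamma\ge\alpha^{-4}$, we have $\bar d\le C\gamma^{1/4}$ and hence $m_i\ge\alpha^{-3}/C$. For small $\alpha$ it follows that

$$(1-\alpha)H_im_i\le T_i.\tag{11}$$

**Step 3 (Local changes: the budget equation).** By Lemma 2(a) and (c),

$$d\ge n_0+n_i\ge\frac{T_0}{m_i}+\frac{\log m_i-1}{\mathrm{KL}_i}.$$

By (10), $T_0\ge\gamma/4$. Thus $d'=d+C\log\bar d$ satisfies $d'-(\log\gamma)/\mathrm{KL}_i\ge T_0/m_i>0$ for every $i$. By (11) and Lemma 2(b),

$$F(d')\le\frac{\sum_ic_iH_im_i}{T_0}\le\frac{\alpha\mu_0+z_0/T_0}{1-\alpha}\le\alpha\mu_0(1+C\alpha).$$

Hence $1/F(d')\ge1/F(\bar d)-C$, and (7) gives $d'\ge\bar d-C$. This completes the proof of Theorem 3. ∎
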